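# COLLECTIVE SIGN FLIPS AND THE WIDTH AT WHICH UNIQUENESS OF NETWORK PARAMETERIZATIONS FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a rational activation function that is neither even nor odd, a one-hidden-layer network may be determined by its input-output function when it is narrow but not when it is wide. For activations of degree $d$, the first failure, if there is one, occurs by $2^{2^{d+o(d)}}$ hidden units, and it can occur that late. For a generic sum of Gaussians, of hyperbolic tangents or of copies of $1/(1+x^2)$, with $q$ terms at each of $k$ scales, uniqueness first fails at $\Theta_k(q^{E_k})$ units, where $E_k=\sum_{i<k}\binom{2i}{i}$.

## 1 Introduction

Sussmann (1992) proved that the input-output function of a reduced one-hidden-layer network with activation $\tanh$ determines its parameters, apart from the order and the signs of the units. Kainen, Kůrková, Kreinovich and Sirisengtaksin (1994) proved the same for the Gaussian and for all even or odd, bounded, non-constant rational functions. They also showed that for a polynomial of degree $d$, uniqueness fails within $d+2$ units.

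Later work has mostly concerned depth. Vlačić and Bölcskei (2021) related uniqueness for deep networks to the linear relations among affine copies of the activation, and constructed activations with arbitrarily complicated relations. Zhang (2024) treated generic analytic activations, and Kohn et al. (2026) treated generic polynomial ones. Meanwhile, rational activations with trained coefficients have come into use (Molina et al., 2020). These have no reason to be even or odd.

In the theorem on rational functions, parity appears to be a convenience, since it serves to make the input weights positive. One might expect that an activation with no symmetry simply has no sign flips. But let $f(x)=1/(1+x^2)$ and $s(x)=f(x)+2f(x-1)$. The graph of $s$ has no axis or center of symmetry, and yet

$$s(x)+2s(x+1)=s(-x)+2s(-x+1).$$

No unit can change sign alone, but two can do so together. How many units may have to take part in such a collective sign flip? Is there a width beyond which a first failure of uniqueness can no longer occur?

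This paper shows that there is such a width and that it is doubly exponential in the degree. We know of no earlier bound of this kind, in either direction, for non-polynomial rational activations. Section 2 introduces the critical width, section 3 states the results, and section 4 proves them.

## 2 Relations and critical width

A one-hidden-layer network with activation $s:\mathbf R\to\mathbf R$ computes

$$\mathbf x\mapsto \sum_{i=1}^K\beta_i\,s(\mathbf w_i\cdot\mathbf x+\theta_i)+\beta_0 .$$

Its parameterization is *reduced* if $\beta_i\ne0$ and $\mathbf w_i\neq\mathbf 0$ for $1\le i\le K$ and the pairs $(\mathbf w_i,\theta_i)$ are distinct. The activation has the *uniqueness property* if reduced parameterizations of the same function differ only by a permutation of units.

A *relation of size* $N\geq1$ for $s$ is an identity in one variable,

$$\sum_{i=1}^N\beta_i\,s(w_ix+\theta_i)=\text{const},$$

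whose left-hand side is reduced. The *critical width* $\omega(s)$ is the least size of a relation, or $\infty$ if there is none.

**Proposition 1.** *For non-constant $s$ and any number of inputs, $\omega(s)$ is the least total number of hidden units in two reduced parameterizations that compute the same function and do not differ by a permutation. In particular, $s$ has the uniqueness property if and only if $\omega(s)=\infty$.*

Indeed, splitting a relation gives two such parameterizations. Conversely, subtract two such parameterizations, collect equal units, and restrict to a generic line through the origin.

Call a family $\Phi$ of functions, each even or odd, *free* if the constant $1$ and the functions $\varphi((x-t)/u)$, for $\varphi\in\Phi$, $t\in\mathbf R$ and $u>0$, are linearly independent. For a single function this is the *sign-uniqueness property* of Kainen et al. (1994). By the results quoted above, it holds for $\tanh x$, for $\exp(-x^2)$ and for $1/(1+x^2)$.

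A *mixture of type* $(k,q)$ over $\Phi$ is a finite sum

$$s(x)=c_0+\sum_{\varphi\in\Phi}\ \sum_{j=1}^k\sum_{l=1}^q c^{\varphi}_{jl}\,\varphi\Big(\frac{x-b_{jl}}{a_j}\Big),\qquad a_j>0. \tag{1}$$

Coefficients may vanish and scales $a_j$ may coincide. Existence and uniqueness of partial fractions give the following.

**Proposition 2.** *The real and imaginary parts of $(x-i)^{-r}$, $r\ge1$, form a free family. A bounded rational activation whose poles in the upper half-plane are among the points $b_{jl}+ia_j$ is a mixture (1) over this family.*

Finally, put

$$E_k=\sum_{i=0}^{k-1}\binom{2i}{i},\qquad m_k=\frac{E_k-1}{2}.$$

The sequence $E_k$ begins $1,3,9,29,99,351$, and $E_k=\Theta(4^k/\sqrt k)$.

## 3 Main results

The first theorem says that uniqueness need only be checked up to a definite width.

**Theorem 1.** *Let $s$ be a non-constant mixture of type $(k,q)$ over a free family $\Phi$. Then either $s$ has the uniqueness property or*

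$$\omega(s)\le (E_k+1)\,k^{E_k}q^{E_k}.$$

*If $\Phi$ consists of one function, the second alternative always holds.*

The second, which is the main result, says that the exponent is exact.

**Theorem 2.** *For all $k,q\geq 1$ there is a non-zero polynomial $\Pi$ in the parameters $a_j,b_{jl},c_{jl}$ with the following property. If $\varphi$ has the sign-uniqueness property and $\Pi(a,b,c)\ne0$, then the mixture (1) over $\{\varphi\}$ satisfies*

$$\omega(s)\ge (E_k+1)\,2^{m_k}q^{E_k}.$$

Thus a generic mixture with one, two, three or four scales has critical width of order $q$, $q^3$, $q^9$ or $q^{29}$. For another example, take $k=6$ and $q=1$. The activation

$$s(x)=\sum_{j=1}^{6}\frac{c_j}{1+((x-b_j)/a_j)^2}$$

never has the uniqueness property. But for an open dense set of parameters, every counterexample uses more than $10^{55}$ hidden units. With $\tanh$ and positive $c_j$, the same holds for strictly increasing analytic sigmoids.

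The degree of a rational function is the larger of the degrees of its numerator and denominator. Let $\Omega(d)$ be the largest finite critical width of a non-polynomial rational activation, bounded or not, of degree at most $d$.

**Theorem 3.** *For $d\ge2$ and $n=\lfloor d/2\rfloor$,*

$$(E_n+1)\,2^{m_n}\le\Omega(d)\le(d+1)(E_n+1)\,n^{E_n}.$$

*Consequently*

$$\log_2\log_2\Omega(d)=d-\tfrac12\log_2d+O(\log\log d).$$

Both alternatives of Theorem 1 occur for rational functions, and one can decide which holds.

**Theorem 4.** *The rational activations of degree at most $d$ that have the uniqueness property form a semialgebraic set, and the property is decidable when the coefficients are algebraic. It holds whenever there is exactly one pole of largest imaginary part, this pole is simple, and its residue is neither real nor purely imaginary.*

Kainen et al. (1994) proposed restricting learning to parameterizations whose units are in lexicographic order. By Proposition 1, this leaves one reduced representative of each function as long as networks have fewer than $\omega(s)/2$ units. Theorem 2 shows that this can cover every practical width even when the uniqueness property is false.

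Two limitations should be noted. The results concern exact identities and say nothing about numerical conditioning. Also, the bounds on $\log\Omega(d)$ differ by a factor of order $\log d$, which we have not removed.

## 4 Proofs

Define operators on functions by $T^tf(x)=f(x-t)$ and $D_uf(x)=f(x/u)$, $u>0$, so that $D_uT^t=T^{ut}D_u$. Let $\mathcal R$ be the real group ring of the group of all $T^tD_u$, and write $|A|$ for the number of terms of $A\in\mathcal R$. Each $A$ is uniquely a finite sum $\sum_uA_uD_u$, with $A_u$ in the commutative domain $\mathcal T$ spanned by the $T^t$. Comparing largest dilations shows that $\mathcal R$ has no zero divisors. Let $A\mapsto\bar A$ be the automorphism that sends $T^tD_u$ to $T^{-t}D_u$.

The mixture (1) is $s=c_0+\sum_\varphi P_\varphi\varphi$, where

$$P_\varphi=\sum_{j,l}c^\varphi_{jl}T^{b_{jl}}D_{a_j}.$$

Its reflection $\check s(x)=s(-x)$ is $c_0+\sum_\varphi\varepsilon_\varphi\bar P_\varphi\varphi$, where $\varepsilon_\varphi=\pm1$ is the parity of $\varphi$. Separating positive from negative input weights, we may regard a relation as a pair $(A,B)\ne(0,0)$ with $As+B\check s$ constant. Its size is $|A|+|B|$. By freeness, the condition on $(A,B)$ is

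$$AP_\varphi+\varepsilon_\varphi B\bar P_\varphi=0\quad\text{for all }\varphi\in\Phi. \tag{2}$$

Let $S=\{e_1,\dots,e_k\}$ be the set of unit vectors in $\mathbf N^k$, and identify $v\in\mathbf N^k$ with the monomial $z^v$. Macaulay (1927) proved that among all sets of $f$ monomials of degree $r$, the first $f$ in lexicographic order have the fewest multiples of degree $r+1$. We need a numerical consequence, of a kind familiar from shadows of set systems (compare Frankl et al., 1995).

**Lemma 1.** *(a) Every finite $G\subset\mathbf N^k$ satisfies $|G+S|-|G|\ge\min(|G|,m_k)$.*

*(b) Some $F\subset\mathbf N^k$ has $|F|=m_k+1$ and $|F+S|=E_k$.*

*Proof.* The case $k=1$ is trivial, and we use induction on $k$. For $k\geq2$ put $h=\binom{2k-3}{k-1}=\binom{2k-3}{k-2}$, so that $m_k=m_{k-1}+h$. Pascal's rule and induction give

$$m_k\le\binom{2k-2}{k-2},\qquad m_{k-1}+1\le h. \tag{3}$$

Let $\delta_k(f)=|L+S|-f$, where $L$ consists of the first $f$ monomials of some degree. The choice of degree is immaterial, since raising it multiplies $L$ by $z_1$. We have $\delta_1(0)=\delta_1(1)=0$.

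For $f\geq1$ write

$$f=\binom{t+k-1}{k-1}+f',\qquad t\geq0,\quad 0\le f'\le\binom{t+k-1}{k-2}.$$

Then $L$ consists of all monomials of degree at most $t$ in $z_2,\dots,z_k$ and the first $f'$ of degree $t+1$, each completed by a power of $z_1$. Hence

$$\delta_k(f)=\binom{t+k-1}{k-2}+\delta_{k-1}(f'). \tag{4}$$

If $t\ge k-1$, then $\delta_k(f)\ge m_k$ by (3). If $t=k-2$, then $\delta_k(f)\ge h+\min(f',m_{k-1})=\min(f,m_k)$.

If $t<k-2$, then $f\le h$, so $L$ can be taken in degree $k-2$. Let each $v\in L$ send weight $v_j+1$ to $v+e_j$. Each $v$ sends $2k-2$ in all, and each element of $L+S$ receives at most $k-1$. So $\delta_k(f)\ge f$.

Macaulay's theorem now gives (a) for sets of a single degree. The general case follows because $\min(\cdot,m_k)$ is subadditive. For (b), take $t=k-2$ and $f'=m_{k-1}+1$ in (4), as (3) allows. Induction gives $\delta_k(m_k+1)=m_k$. □

The next lemma is a quantitative form of the counting argument of Tamari (1957) for common multiples.

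**Lemma 2.** *Suppose that $P,Q\in\mathcal R$ have at most $n\geq1$ terms each and involve only the dilations $a_1,\dots,a_k$. Then $AP+BQ=0$ for some $(A,B)\neq(0,0)$ with $|A|+|B|\le(E_k+1)n^{E_k}$.*

*Proof.* Take $F$ from Lemma 1, and write $a^v=\prod_j a_j^{v_j}$. Let $F_i$ be the set of numbers that equal $a^v$ for at least $i$ elements $v\in F$. Define $F_i'$ in the same way from $F+S$. Then $a_jF_i\subset F_i'$ for all $j$, and

$$\sum_{i\geq1}|F_i'|=E_k<2|F|=2\sum_{i\geq1}|F_i|.$$

Fix $i$ with $|F_i'|<2|F_i|$. The $2|F_i|$ elements $D_uP$ and $D_uQ$, $u\in F_i$, lie in the free left $\mathcal T$-module with basis $\{D_{u'}:u'\in F_i'\}$. Their coefficient matrix has rank $r\le E_k$ and more than $r$ rows. By Cramer's rule, some $r+1$ rows satisfy a non-trivial linear relation whose coefficients are, up to sign, $r\times r$ minors. Each row has at most $n$ terms in all, so each minor has at most $n^r$ terms. □

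**Proof of Theorem 1.**

Choose $\psi\in\Phi$ with $P_\psi\ne0$. Lemma 2, with $n=kq$, gives a non-zero solution $(A,B)$ of the required size for the equation of (2) belonging to $\psi$. If $\Phi=\{\psi\}$, we are done.

In general, suppose that $(A',B')\ne(0,0)$ solves all of (2). Since $P_\psi\neq0$, both $B$ and $B'$ are non-zero. Lemma 2, applied to $B$ and $-B'$, gives non-zero $U,U'$ with $UB=U'B'$. Then $(UA-U'A')P_\psi=0$, so $UA=U'A'$. Thus $(UA,UB)$ solves all of (2). Cancelling $U$, we see that $(A,B)$ does too. □

For the lower bound we must exclude every short relation, and not only those given by minors. We shall show that the coefficients of any relation, viewed as Laurent polynomials, vanish on so large a set that they must have many terms. This takes three lemmas.

The first uses the theorem of Rado (1942): finitely many finite sets of vectors have linearly independent representatives if, for each $f$, any $f$ of the sets together span a space of dimension at least $f$. The dimension estimate is a special case of the hyperplane restriction theorem of Green (1989), and we prove it directly.

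**Lemma 3.** *Let $y=C_1z_1+\dots+C_kz_k$ with all $C_j\ne0$, and let $I\subset\mathbf N^k$ have at most $m_k$ elements. There are indices $j(v)$ such that the monomials $z^vz_{j(v)}$, $v\in I$, are linearly independent in $\mathbf C[z]/(y)$.*

*Proof.* For $F\subset I$, let $U$ be the span of the monomials in $F+S$, and let $W=\{g:yg\in U\}$. The image of $U$ modulo $y$ has dimension $\dim U-\dim W$. By Rado's theorem, it suffices to show that this is at least $|F|$. Note that $\dim W\ge|F|$, since $z^v\in W$ for $v\in F$.

Write a non-zero polynomial as

$$g=y^tg_0(z_1,\dots,z_{k-1})+\text{a multiple of }y^{t+1},\qquad g_0\ne0.$$

Let $\nu(g)\in\mathbf N^k$ be the lexicographically leading exponent of $g_0$, followed by $t$. By Gaussian elimination, the number of values of $\nu$ on a finite-dimensional space equals its dimension. Put $G=\nu(W\setminus\{0\})$.

For non-zero $g\in W$ we have $yg\in U$ and $\nu(yg)=\nu(g)+e_k$. Since $U$ is spanned by monomials, it also contains, for each $j<k$,

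$$z_j\frac{\partial(yg)}{\partial z_j}=(t+1)C_j\,y^tz_jg_0+\text{a multiple of }y^{t+1}.$$

On this polynomial $\nu$ takes the value $\nu(g)+e_j$. Hence $\dim U\ge|G+S|$. By Lemma 1, $\dim U-\dim W\ge\min(|G|,m_k)\ge|F|$. □

Fix non-zero numbers $c_{jl}$, with $c_{j1}^2\ne c_{j2}^2$ if $q\ge2$. For a block of variables $X=(x_{jl})\in(\mathbf C^*)^{kq}$, put

$$p_j(X)=\sum_lc_{jl}x_{jl},\qquad \bar p_j(X)=\sum_lc_{jl}x_{jl}^{-1}.$$

Let $\lambda\in\mathbf C^*$. If $q\geq2$, let $Z(\lambda)$ be the set where $p_j=\lambda^2\bar p_j$ for all $j$. This set contains the point $(\lambda,\dots,\lambda)$. If $q=1$, let $Z(\lambda)$ be that point alone. Put $Z=\bigcup_\lambda Z(\lambda)$.

**Lemma 4.** *(a) Each $Z(\lambda)$ is irreducible.*

*(b) A non-zero Laurent polynomial that vanishes on some $Z(\lambda)$ has at least $2q$ terms.*

*(c) A non-zero Laurent polynomial that vanishes on $Z$ has at least $2q^2$ terms.*

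*Proof.* For $q=1$, this says that a point is irreducible and that a monomial has no zeros in the torus. Let $q\ge2$. Then $Z(\lambda)=H_1\times\dots\times H_k$, where, suppressing the index $j$, the hypersurface $H_j$ is defined by

$$g=\sum_{l=1}^qc_l(x_l-\lambda^2x_l^{-1}).$$

(a) The polynomial $x_1g/c_1$ is a monic quadratic in $x_1$ with constant term $-\lambda^2$. If it were reducible, its roots would be units $\gamma x^\mu$ and $-\lambda^2\gamma^{-1}x^{-\mu}$ of the Laurent ring in $x_2,\dots,x_q$. Comparing their sum with the linear coefficient would force $q=2$ and $c_1^2=c_2^2$. So each $g$ is irreducible, and hence so is the product of the $H_j$.

(b) Let $f\neq0$ vanish on $Z(\lambda)$ and involve only the first $j$ groups of variables. Let $O$ be the coordinate ring of $H_1\times\dots\times H_{j-1}$, which is a domain. Regard $f$ as a Laurent polynomial in the $j$th group, and let $\tilde f$ be obtained by mapping its coefficients to $O$. If $\tilde f=0$, replace $f$ by one of its non-zero coefficients and decrease $j$. We may therefore assume that $\tilde f\ne0$. Expanding $\tilde f$ in a $\mathbf C$-basis of $O$ and applying the Nullstellensatz shows that $g$ divides $\tilde f$.

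For a linear functional $w$ on exponents, let $\mathrm{in}_w$ denote the sum of the terms on which $w$ is largest. This operation is multiplicative. If $\mathrm{in}_wg$ and $\mathrm{in}_{w'}g$ have disjoint supports, then so do $\mathrm{in}_w\tilde f$ and $\mathrm{in}_{w'}\tilde f$. Indeed, a common exponent would be a sum of exponents of $g$ and of $\tilde f/g$, and the first summand would maximize both $w$ and $w'$ on the support of $g$. The $2q$ functionals $\mu\mapsto\pm\mu_l$ now give (b).

(c) Choose $\lambda$ transcendental over the field generated by the $c_{jl}$ and the coefficients of $f$, and make the same reduction. Reading $l$ modulo $q$, put $w_l(\mu)=\mu_l-\mu_{l+1}$. The $q$ binomials

$$\mathrm{in}_{w_l}g=c_lx_l-\lambda^2c_{l+1}x_{l+1}^{-1}$$

have disjoint supports, and hence so do the $\mathrm{in}_{w_l}\tilde f$. It suffices to show that each $\mathrm{in}_{w_l}\tilde f$ comes from at least $2q$ terms of $f$.

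Put $\eta=x_lx_{l+1}$ and $\kappa=\lambda^2c_{l+1}/c_l$, so that $\eta-\kappa$ divides $\mathrm{in}_{w_l}\tilde f$. Split this initial form according to the cosets of $\mathbf Z(e_l+e_{l+1})$. A non-zero part has the form $x^\mu\sum_i\tilde f_i\eta^i$, where we list only non-zero coefficients $\tilde f_i$, and it is again divisible by $\eta-\kappa$.

Let $f_i$ be the corresponding coefficients of $f$. Then $\sum_if_i\kappa^i$ vanishes on $Z(\lambda)$. It is non-zero, since $\kappa$ is transcendental over the field generated by the coefficients of $f$. By (b), the $f_i$ have at least $2q$ terms in all. □

The induction in the last lemma follows the pattern of the bounds of Frankl and Pach (1983) for null designs and of Draisma, Kahle and Wiersig (2023) for polynomials vanishing on matrices of bounded rank.

**Lemma 5.** *Let $Z_1,\dots,Z_N$ be subsets of complex tori. Suppose that every non-zero Laurent polynomial vanishing on $Z_i$ has at least $\tau_i$ terms, where $\tau_1\le\dots\le\tau_N$. Let $f(X_1,\dots,X_N)$ be a non-zero Laurent polynomial that vanishes whenever $X_i\notin Z_i$ for fewer than $h$ indices $i$. Then $h\le N$, and $f$ has at least $\tau_1\cdots\tau_h$ terms.*

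*Proof.* If $h>N$, then $f$ vanishes everywhere, and the case $h=0$ is trivial. Otherwise use induction on $N$, and write $f=\sum_\mu X_N^\mu f_\mu$. Letting $X_N$ vary freely shows that each non-zero $f_\mu$ satisfies the hypothesis with $h-1$. If at least $\tau_N$ of them are non-zero, we are done.

If not, consider a non-zero coefficient of $f$ as a polynomial in $X_1,\dots,X_{N-1}$. It has fewer than $\tau_N$ terms, so it is non-zero at some $\xi\in Z_N$. Then $f(X_1,\dots,X_{N-1},\xi)$ is non-zero, satisfies the hypothesis with the same $h$, and has no more terms than $f$. □

**Proof of Theorem 2.**

Write $P=P_\varphi$ and $m=m_k$, and absorb $\varepsilon_\varphi$ into $B$. We must bound the size of a non-zero solution of

$$AP+B\bar P=0. \tag{5}$$

First suppose that the parameters $a_j,b_{jl},c_{jl}$ are algebraically independent over $\mathbf Q$.

The numbers $a^vb_{jl}$, $v\in\mathbf Z^k$, are then a basis of a free abelian group $\Lambda\subset\mathbf R$. The elements $T^tD_{a^v}$, $t\in\Lambda$, form a group $\Gamma$ containing the supports of $P$ and $\bar P$. Equation (5) holds separately on each left coset of $\Gamma$. Keeping one non-zero part and multiplying on the left by a group element, we may assume that $A$ and $B$ are supported in $\Gamma$.

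Now $A=\sum_vA_vD_{a^v}$ and $B=\sum_vB_vD_{a^v}$, where $A_v$ and $B_v$ are Laurent polynomials in the independent variables $x_{v'jl}=T^{a^{v'}b_{jl}}$. Group these variables into blocks $X_v=(x_{vjl})_{j,l}$. Call $v$ *active* if $(A_v,B_v)\ne(0,0)$. Let $V$ be a finite set containing the active indices and the indices of all blocks that occur. After multiplying on the left by a dilation, we may assume that $V\subset\mathbf N^k$. Comparing the coefficients of the $D_{a^v}$ turns (5) into

$$\sum_{v\in V}(A_v\rho_v+B_v\bar\rho_v)=0, \tag{6}$$

where

$$\rho_v=z^v\sum_jp_j(X_v)z_j,\qquad\bar\rho_v=z^v\sum_j\bar p_j(X_v)z_j .$$

Take $I\subset V$ with $|I|\le m$, and take any $\lambda_v\in\mathbf C^*$ for $v\in V\setminus I$. Let $Y$ be the set of points with $X_v\in Z(\lambda_v)$ for $v\notin I$, the other blocks being unrestricted. By Lemma 4(a), $Y$ is irreducible. On $Y$, equation (6) reads

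$$\sum_{v\in I}(A_v\rho_v+B_v\bar\rho_v)+\sum_{v\notin I}(\lambda_v^2A_v+B_v)\bar\rho_v=0. \tag{7}$$

We claim that at some point of $Y$, the polynomials $\rho_v$ ($v\in I$) and $\bar\rho_v$ ($v\in V$) are linearly independent elements of $\mathbf C[z]$. Apply Lemma 3 with $C_j=\sum_lc_{jl}$. For $v\notin I$, give every variable of $X_v$ the value $\lambda_v$, so that $\bar\rho_v=\lambda_v^{-1}z^vy$. For $v\in I$, put $x_{vjl}=2$ if $j=j(v)$ and $x_{vjl}=1$ otherwise. Then

$$\rho_v=z^v\big(y+C_{j(v)}z_{j(v)}\big),\qquad\bar\rho_v=z^v\big(y-\tfrac12C_{j(v)}z_{j(v)}\big).$$

The $z^vy$ are independent, and the $z^vz_{j(v)}$ are independent modulo $y$. This proves the claim.

Independence is a Zariski-open condition, so it holds on a dense subset of $Y$. Therefore all coefficients in (7) vanish on the whole of $Y$:

$$A_v=B_v=0\quad(v\in I),\qquad\lambda_v^2A_v+B_v=0\quad(v\notin I). \tag{8}$$

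The claim also shows that there are at least $m+1$ active indices. Otherwise, taking $I$ to be the set of active indices, (6) would be a non-trivial dependence among vectors that are independent at a generic point.

Fix an active $v_0$, and choose $\lambda_0\ne0$ such that $f=\lambda_0^2A_{v_0}+B_{v_0}$ is not zero. Assign the set $Z(\lambda_0)$ to the block $X_{v_0}$ and the set $Z$ to every other block. Consider a point at which at most $m$ blocks lie outside their assigned sets, and let $I$ be the set of their indices. Whether or not $v_0\in I$, (8) shows that $f$ vanishes there. By Lemmas 4 and 5, with $h=m+1$,

$$|A_{v_0}|+|B_{v_0}|\ge 2q\,(2q^2)^m.$$

Summing over the active indices gives

$$|A|+|B|\ge(m+1)\,2^{m+1}q^{2m+1}=(E_k+1)\,2^{m_k}q^{E_k}.$$

It remains to remove the assumption of algebraic independence. Let $\Sigma$ be the set of parameters for which (5) has a non-zero solution smaller than this bound. Such a solution is described by a bounded number of real unknowns. Equation (5) is a finite Boolean combination of polynomial equations in these unknowns and the parameters, with one case for each pattern of coincidences among the group elements.

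By quantifier elimination over the reals (Tarski, 1951), $\Sigma$ is defined by sign conditions on finitely many non-zero polynomials. Let $\Pi$ be their product. Membership in $\Sigma$ is locally constant where $\Pi\ne0$. Algebraically independent parameters are dense and lie outside $\Sigma$. Hence $\Pi$ vanishes on $\Sigma$. □

**Proof of Theorem 3.**

The lower bound follows from Theorems 1 and 2 with $\varphi(x)=1/(1+x^2)$, $k=n$ and $q=1$.

For the upper bound, write $s$ as a polynomial plus a non-zero rational function $s_0$ that vanishes at infinity. An activation has no real poles, so $s_0$ is bounded and has at most $n$ poles in the upper half-plane. By Proposition 2, it is a mixture of type $(n,1)$.

Any relation for $s$ is a relation for $s_0$, since the principal parts must cancel. Conversely, if $(A,B)$ is a relation for $s_0$, then $As+B\check s$ is a polynomial of degree at most $d$. Multiplying $A$ and $B$ on the left by $(T^1-1)^d$ then gives a relation for $s$. Thus

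$$\omega(s_0)\le\omega(s)\le(d+1)\,\omega(s_0),$$

and Theorem 1 gives the upper bound. The asymptotic formula follows from $E_n=\Theta(2^d/\sqrt d)$. □

**Proof of Theorem 4.**

Polynomials never have the uniqueness property. By Theorem 3, any other rational activation has it exactly when there is no relation of size at most $(d+1)(E_n+1)n^{E_n}$. This is a first-order condition on the coefficients, so Tarski's theorem gives the first two assertions.

For the last, we may replace $s$ by $s_0$ as above. Let $b+ia$ be the highest pole. Consider the even function $1/(1+x^2)$ and the odd function $x/(1+x^2)$ in the family of Proposition 2. By the hypothesis on the residue, for each of them the part of $P_\varphi$ with the largest dilation is a non-zero multiple of $T^bD_a$.

Suppose that $(A,B)\ne(0,0)$ solves (2), and let $u$ be largest with $(A_u,B_u)\ne(0,0)$. The coefficients of $D_{ua}$ in these two equations give

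$$A_uT^{ub}+B_uT^{-ub}=0,\qquad A_uT^{ub}-B_uT^{-ub}=0.$$

Hence $A_u=B_u=0$, a contradiction. □
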